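\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in, 8in}]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{The Price of a High Norm Order in Greedy Tropical Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsilivis, Tsiamis and Maragos fit a convex function by a maximum of few affine pieces, selected greedily to reduce an $\ell_p$ error. Their guarantee deteriorates as $p$ grows, and we determine how much the algorithm itself deteriorates. Consider noiseless samples of a $1$-Lipschitz convex function on a ball in $\R^d$, with all slopes of norm at most $1$ available. The worst-case number of pieces selected to reach a fixed small mean $\ell_p$ error $\theta$ is $p^{\min\{(d-1)/2,\,1\}+o(1)}$ as $p\to\infty$, although $O(\theta^{-d/2})$ pieces suffice for every $p$. For $d\ge4$, large $p$ and small $\theta$, it is $\Theta(p\,\theta^{-d/2})$. The lower bounds hold for the paraboloid, for every sufficiently fine slope grid and every way of breaking ties, on large samples from a non-uniform density that depends on $p$ and $\theta$.
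\end{abstract}

\section{Introduction}
A maximum of affine functions with prescribed slopes is max-plus linear in its intercepts, so piecewise-linear convex regression can be written as a max-plus equation \cite{MaTh20}. A sparse solution of that equation \cite{TsMa19} is a fit with few pieces. Tsilivis, Tsiamis and Maragos \cite{TTM20} showed that the $p$-th power of the $\ell_p$ error is supermodular in the support, and derived from Wolsey's theorem \cite{Wols82} an approximation ratio for greedy selection. Their ratio contains the logarithm of a $p$-th power, and they take this as a warning that large $p$ gives less sparse fits. The issue matters because their method for uniform approximation runs the greedy algorithm with a large $p$, such as $150$. An upper bound, however, cannot tell whether the loss occurs, especially for the very structured matrices of regression in fixed dimension.

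For the paraboloid, the algorithm is closely related to greedy vector quantization \cite{BBSS09,LuPa15}. Luschgy and Pag\`es \cite{LuPa15} proved that greedy quantizers attain the optimal rate for each fixed norm order, under conditions on the distribution. El Nmeir, Luschgy and Pag\`es \cite{ELP20} gave non-asymptotic bounds whose constants grow with the order. Hsu and Telgarsky \cite{HsTe16} gave bicriteria guarantees for greedy clustering with powers of distances. We know of no earlier lower bound in fixed dimension that grows with the norm order, and of no upper bound in the plane that is sublinear in it.

Let $N_d(p,\theta)$ be the worst-case number of pieces selected to reach mean $\ell_p$ error $\theta$, for noiseless $1$-Lipschitz convex data on a ball and with all slopes of norm at most $1$ available (Definition~\ref{def:N}). The best fit needs only $O(\theta^{-d/2})$ pieces, and standard arguments give $N_d=O(p\,\theta^{-d/2})$. Our results are as follows, the lower bounds being for large $p$ and small $\theta$.
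a)~For $d\ge4$ the factor $p$ cannot be improved, even for the paraboloid.
b)~For $d=2,3$ a factor $p^{(d-1)/2-o(1)}$ is necessary.
c)~In the plane this exponent is exact: $N_2=O(\theta^{-6}p^{1/2+o(1)})$.
On the line an elementary exchange argument removes the dependence on $p$. Thus, for every $d$ and every fixed sufficiently small $\theta$,
\begin{equation}\label{eq:main}
\lim_{p\to\infty}\frac{\log N_d(p,\theta)}{\log p}=\min\Big\{\frac{d-1}{2},\,1\Big\}.
\end{equation}

The reason is geometric. For large $p$, the algorithm prefers improving the two worst points slightly to fitting one of them exactly. When these points lie on opposite sides of a hyperplane, the new piece touches the function near that hyperplane. There is room for about $p^{(d-1)/2}$ such pieces at spacing $p^{-1/2}$. The difficulty is that slightly improved points soon become the worst again, and we overcome it with a hierarchy of scales. The hierarchy is in the spirit of Whitney's example on critical values \cite{Whit35}. The exponent $(d-1)/2$ and the threshold $d=4$ also occur for critical values of distance functions \cite{Ferr76,Fu85}. We use none of those results in the proofs.

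\section{Background Concepts}
We write $\vee$ for maximum and $|\cdot|$ for the Euclidean norm. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d$ and may change from line to line. A subset of $X$ is \emph{$h$-dense} if every point of $X$ is within distance $h$ of it.

\subsection{Tropical regression}
Let $(x_i,f_i)\in\R^d\times\R$, $i=1,\dots,m$, be data and let $\mathcal A$ be a compact set of candidate slopes. The regression equation is the max-plus system $\bigvee_{a\in\mathcal A}(a\cdot x_i+b_a)=f_i$. Its principal solution assigns to the slope $a$ the \emph{piece}
\[
\ell_a(x)=a\cdot x+\min_j\,(f_j-a\cdot x_j),
\]
the highest affine function of that slope lying below the data. For finite nonempty $T\subseteq\mathcal A$ put
\[
G_T=\bigvee_{a\in T}\ell_a,\qquad E(T)=\frac1m\sum_{i=1}^m\big(f_i-G_T(x_i)\big)^p .
\]
The \emph{greedy algorithm} starts from $T=\emptyset$, repeatedly adds a slope $a$ minimizing $E(T\cup\{a\})$, and stops once $E(T)\le\theta^p$. This is Algorithm~1 of \cite{TTM20} with $\epsilon=m\theta^p$, except that we always select at least one piece.

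\begin{definition}\label{def:N}
Let $\B$ be the closed unit ball of $\R^d$ and $\Omega=\frac12\B$. Data are \emph{admissible} if $x_i\in\Omega$ and $f_i=f(x_i)$ for a convex $1$-Lipschitz $f:\Omega\to\R$. For $p\ge1$ and $0<\theta\le1$, let $N_d(p,\theta)$ be the largest number of pieces selected with $\mathcal A=\B$, over all admissible data and all ways of breaking ties.
\end{definition}

Every piece is exact at some data point and $\Omega$ has diameter $1$. So, in this setting, the errors of a piece lie in $[0,2]$, and any two pieces differ by at most $2$ on $\Omega$. The benchmark is the following form of Dudley's theorem \cite{Dudl74}.

\begin{lemma}\label{lem:net}
For admissible data and $0<h\le1$ there is a set $O\subset\B$ of at most $Ch^{-d/2}$ slopes with $f_i-G_O(x_i)\le h$ for all $i$.
\end{lemma}
\begin{proof}
Let $a_i\in\B$ be a subgradient at $x_i$. Choose a $\sqrt h$-dense subset of the points $x_i+a_i$, of size at most $Ch^{-d/2}$, and keep the corresponding slopes. For each $i$ some kept $j$ satisfies
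\[
f_i-\ell_{a_j}(x_i)\le(a_i-a_j)\cdot(x_i-x_j)\le\tfrac14|(x_i+a_i)-(x_j+a_j)|^2\le h.\qedhere
\]
\end{proof}

\subsection{The bound from supermodularity}
The next proposition is the usual greedy recursion; compare \cite{ELP20,HsTe16}.

\begin{proposition}\label{prop:easy}
For admissible data and $\mathcal A=\B$, a step from $T\ne\emptyset$ lowers $E$ by at least $cE(T)^{1+d/(2p)}$. Consequently $N_d(p,\theta)\le Cp\,\theta^{-d/2}$.
\end{proposition}
\begin{proof}
Take $O$ from Lemma~\ref{lem:net} with $h=E(T)^{1/p}/2$. The gains of its individual slopes sum to at least $E(T)-h^p\ge E(T)/2$, so one of them is at least $ch^{d/2}E(T)$. Since $(1-s)^{-\kappa}\ge1+\kappa s$, each step raises $E^{-d/(2p)}$ by at least $c/p$. The algorithm stops when this quantity reaches $\theta^{-d/2}$.
\end{proof}

\section{Data on which the greedy algorithm stalls}
Throughout this section $d\ge2$, $p$ is sufficiently large, and $f(x)=|x|^2$.

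Consider finitely many points $u\in\R^d$ with weights $w_u>0$. Given a set of \emph{centers}, the \emph{loss} of $u$ is $w_u$ times the $2p$-th power of its distance to the nearest center. A sequence of centers is \emph{greedy} if each one minimizes the total loss over $\R^d$, given its predecessors. A center \emph{improves} $u$ if it is strictly closer to $u$ than all earlier centers. It is enough to make such sequences stall.

\begin{lemma}[From centers to pieces]\label{lem:transfer}
Let the weights form a probability measure $\nu$ on $\Omega$, and suppose every greedy sequence of $n$ centers has loss at least $(2\theta)^p$. Then there is $h>0$ with the following property. If the sample is $h$-dense in $\Omega$, its empirical measure is within Wasserstein distance $h$ of $\nu$, and $\mathcal A$ is $h$-dense in $\B$, then every run of the greedy algorithm on $f_i=|x_i|^2$ selects more than $n$ pieces.
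\end{lemma}
\begin{proof}
For $a=2q$ we have $f_i-\ell_a(x_i)=|x_i-q|^2-\min_j|x_j-q|^2$. Hence, as $h\to0$, the function $E(\{2q_1,\dots,2q_t\})$ converges uniformly on $\Omega^t$ to the loss of the centers $q_1,\dots,q_t$. If the claim fails, take counterexamples with $h\to0$, continue each run to $n$ steps, and pass to a convergent subsequence. The limit has loss at most $\theta^p$ and is greedy among centers in $\Omega$. Projection onto $\Omega$ does not increase distances to its points, so the limit is greedy in $\R^d$. This is a contradiction.
\end{proof}

\subsection{A single gadget}
Write $\R^d=\R\times\R^{d-1}$, and fix a unit vector $\ee\in\R^{d-1}$ and a sufficiently small constant $\tau>0$. The construction has a real parameter $\lambda$ and integer parameters $K\ge2$, $J\ge0$. With $\rho_j=\tau\lambda^{j-J}$, we require that
\begin{enumerate}
\item[(P1)] $K\le\lambda^2$, and the ball of radius $\tau\lambda/2$ about $0$ in $\R^{d-1}$ contains points $\pi_1,\dots,\pi_K$ at mutual distance at least $10$;
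\item[(P2)] $p\rho_0^2\ge120K$.
\end{enumerate}
These imply $\lambda\ge10/\tau$ and
\begin{equation}\label{eq:scale}
p\rho_j^2\ge120K^{j+1}\qquad(0\le j\le J).
\end{equation}

Take the complete $K$-ary tree of height $J$. A node $v$ of height $j$ has \emph{scale} $\rho_j$ and a position $y_v\in\R^{d-1}$. The root has position $0$, and the children of $v$ have positions $y_v+\rho_{j-1}\pi_k$. Thus all descendants of $v$ lie within $\tau\rho_j$ of $y_v$.

For a sign $\sigma$, define the \emph{anchor} $o_\sigma=(2\sigma,0)$ and the points
\[
[\sigma,y,\eta]=(\sigma\xi,\,y),\qquad\text{where }\xi=1+\tfrac14(|y|^2+\eta).
\]
We call $\sigma$ the \emph{side} of the point $u=[\sigma,y,\eta]$. The choice of $\xi$ gives $|u-o_\sigma|^2=\xi^2-\eta$. So the advantage of a center $q=(\alpha,\beta)$ over the anchor is
\begin{equation}\label{eq:adv}
I_u(q):=|u-o_\sigma|^2-|u-q|^2=2\sigma\alpha\xi-\alpha^2-|y-\beta|^2-\eta .
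\end{equation}
For each node $v$, of scale $\rho$, and each sign $\sigma$, the \emph{pair} $(v,\sigma)$ consists of a \emph{near} point and a \emph{far} point, respectively
\[
[\sigma,\ y_v,\ \tfrac12\rho^2]\qquad\text{and}\qquad[-\sigma,\ y_v+2\sigma\rho\ee,\ -\tfrac72\rho^2].
\]
These are the \emph{core points}. They all have $|y|\le3\tau$ and $\xi=1+O(\tau^2)$. Let $D(v,\sigma)$ consist of the pair $(v,\sigma)$ and all points of side $\sigma$ belonging to proper descendants of $v$. We say that $q$ \emph{reaches} $u$ if $I_u(q)\ge-\tau\rho_0^2$.

\begin{lemma}[Locality]\label{lem:local}
Let $v$ have scale $\rho$.
\begin{itemize}
\item The center $q^*=(\sigma\rho^2,\,y_v+\sigma\rho\ee)$ satisfies $I_u(q^*)\ge\rho^2/3$ for all $u\in D(v,\sigma)$.
\item A center that reaches both points of the pair $(v,\sigma)$ reaches no core point outside $D(v,\sigma)$.
\end{itemize}
\end{lemma}
\begin{proof}
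By \eqref{eq:adv}, up to $O(\tau)$ the value of $I_u(q^*)/\rho^2$ is $2-1-\frac12$ at the near point, $-2-1+\frac72$ at the far point, and $2-1$ at the other points of $D(v,\sigma)$. This proves the first claim.

Let $q=(\alpha,\beta)$ reach both points, and put $s=2\sigma\alpha/\rho^2$ and $\omega=\sigma(\beta-y_v)/\rho$. The near point forces $s>0$ and the far point forces $s<4$. Dropping the term $-\alpha^2$, we then obtain
\[
s\ge\tfrac12+|\omega|^2-O(\tau),\qquad s+|\omega-2\ee|^2\le\tfrac72+O(\tau).
\]
In particular $|\alpha|\le2\rho^2$ and $|\beta-y_v|\le2\rho$. There are four kinds of core points $u\notin D(v,\sigma)$.
\begin{enumerate}
\item The near point of $(v,-\sigma)$, and the points of side $-\sigma$ of proper descendants. Here $\eta\ge-O(\tau)\rho^2$, so $I_u(q)/\rho^2\le-s+O(\tau)\le-\frac12+O(\tau)$.
\item The far point of $(v,-\sigma)$. Here
\[
I_u(q)/\rho^2\le s-|\omega+2\ee|^2+\tfrac72+O(\tau)\le7-|\omega-2\ee|^2-|\omega+2\ee|^2+O(\tau)\le-1+O(\tau).
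\]
\item Points of a proper ancestor $v'$, of scale $\rho'$. Now $|\beta-y_{v'}|=O(\tau\rho')$ and $|\alpha|=O(\tau\rho'^2)$. So $I_u(q)/\rho'^2\le-\frac12+O(\tau)$ at both near and far points.
\item Points of a node incomparable with $v$. The two nodes lie in the subtrees of distinct siblings, of some scale $\rho'$. By (P1), $|y-\beta|\ge4\rho'$, so $I_u(q)/\rho'^2\le5-16+\frac72$.
\end{enumerate}
In all cases $I_u(q)<-\tau\rho_0^2$.
\end{proof}

Number the pairs $1,\dots,N$ in postorder: first the subtrees of the children of a node, one after another, and then its own two pairs. By \eqref{eq:scale}, $K^J\le N\le4K^J\le p$. Give a point $u$ of side $\sigma$ in pair $t$ the weight
\[
w_u=10^{-t}\,|u-o_\sigma|^{-2p}.
\]
Finally add four points of weight $1$, which will steer the first centers to the anchors:
\[
P_\pm=(2,\pm100\ee),\qquad Q_\pm=(-2,\pm5\ee).
\]
This weighted set is the \emph{gadget}. It lies within distance $101$ of the origin. Since $|u-o_\sigma|^2\in[0.99,1.01]$, every weight is at least $11^{-p}$, the core has total weight at most $1.02^p$, and the gadget has total weight at most $2^p$.

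\begin{proposition}\label{prop:gadget}
In every greedy sequence for the gadget, the first center is within distance $1$ of $o_+$, and the loss after $N$ centers is at least $10^{-p}$.
\end{proposition}
\begin{proof}
\emph{The first six centers.} A single center at $o_+$ has loss at most $2\cdot10^{4p}+3\cdot41^p$. By convexity, the points $P_\pm$ alone cost a center $q$ at least $2(10^4+|q-o_+|^2)^p$. So the first center is within $\exp(-cp)$ of $o_+$.

Each of $P_\pm$ now has loss $(1+o(1))10^{4p}$, and all other points together have loss at most $50^p$. A center improving both $P_\pm$ is closer to $o_+$ than the first center, and gains $o(10^{4p})$. So the second center improves exactly one of them, say $P_+$. If it also improved another point, it would lie within $12$ of the origin. It would then leave $P_+$ a loss of at least $88^{2p}$ and be worse than the center $P_+$. Hence the second center is $P_+$, and likewise the third is $P_-$.

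Next, each of $Q_\pm$ has loss at least $40^p$, whereas a center at $o_-$ would leave a total of at most $2\cdot25^p+10^p$. So the fourth center $q$ improves both, and $2(25+|q-o_-|^2)^p\le2\cdot25^p+10^p$. It is therefore within $\exp(-cp)$ of $o_-$. The core now has loss at most $1$, and a center improving a core point is at distance at least $3$ from $Q_\pm$. The argument used for $P_\pm$ shows that the fifth and sixth centers are $Q_\pm$.

At this stage only core points have positive loss. Each point of pair $t$ has loss between $0.99\cdot10^{-t}$ and $1.01\cdot10^{-t}$. Since $\rho_0^2\ge1/p$ and the anchors are matched to within $\exp(-cp)$, any later center that improves a core point also reaches it.

\emph{The next $N$ centers.} If pair $t$ is $(v,\sigma)$, write $D_t=D(v,\sigma)$. Let $t^+$ be the number of the second pair of the parent of $v$, with $t^+=N$ for the root. We prove by induction that
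\begin{equation}\label{eq:ind}
\text{center $6+t$ improves only points of $D_t$, and leaves $D_t$ with loss at most }10^{\,t-2t^+-2}.
\end{equation}

First, the center $q^*$ of Lemma~\ref{lem:local} achieves this bound. Let $v$ have height $j$ and put $n=4K^{j+1}$. All points of $D_t$ belong to pairs with numbers in $(t^+-n,\,t]$. Relative to the anchors, $q^*$ multiplies their squared distances by at most $1-\rho_j^2/4$. By \eqref{eq:scale}, it leaves them a loss of at most
\[
10^{\,n-t^+}\exp(-p\rho_j^2/4)\le10^{\,n-t^+}\exp(-7.5n)\le10^{-t^+-2n}\le10^{\,t-2t^+-2}.
\]

Next, every point of a pair before $t$ lies in some $D_s$ with $s<t\le s^+$. If the point belongs to $v$, take $s=t-1$. Otherwise take the highest ancestor of its node, possibly the node itself, both of whose pairs precede $t$; one of these two pairs serves as $s$. By induction, the pairs before $t$ thus have total loss at most $\sum_{s<t}10^{s-2t-2}\le10^{-t-2}$. The pairs from $t$ onwards have not been improved since the sixth center.

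Consequently $q^*$ would leave a total loss of at most $(0.01+0.01+2.02/9)\,10^{-t}<0.3\cdot10^{-t}$. This is less than the loss of either point of pair $t$, so the greedy center improves both. By Lemma~\ref{lem:local} it improves nothing outside $D_t$. It must therefore do at least as well as $q^*$ on $D_t$, which proves \eqref{eq:ind}.

After $N+5$ centers, pair $N$ still has loss at least $10^{-N}\ge10^{-p}$.
\end{proof}

\subsection{Many gadgets}
To obtain the factor $\theta^{-d/2}$ we use many translated gadgets. A center chosen for the sake of distant points could land inside a gadget and spoil it. Grouping the gadgets protects one member of each group.

Let $\Lambda$ be a large constant and $L\ge1$ an integer. For each $k\in\{1,\dots,L\}^d$, form a \emph{cluster} of $2^d$ gadgets, translated by the vectors $\Lambda^2k+\Lambda\varepsilon$ with $\varepsilon\in\{0,1\}^d$. The \emph{zone} of a gadget is the ball of radius $1000$ about its translation vector. The zones are disjoint.

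\begin{lemma}\label{lem:tile}
In every greedy sequence for this weighted set, a cluster whose zones contain at most $N$ centers has loss at least $10^{-p}$.
\end{lemma}
\begin{proof}
If one of its zones is empty, the loss is at least $1$. Otherwise let $X$ be the gadget of the cluster whose zone was the last to receive its first center. Let $q$ be any center placed in that zone. We claim that $q$ improves only points of $X$.

The other gadgets of the cluster already have much closer centers. Moreover, $d$ of those centers are at $q+\Lambda v_j+O(1)$, where $v_1,\dots,v_d$ are orthonormal. Suppose $q$ improves a point $u$ of another cluster. Then $|u-q|\ge\Lambda^2/2$, and $u$ is closer to $q$ than to these $d$ centers. So the unit vector $n=(u-q)/|u-q|$ has $n\cdot v_j\le C/\Lambda$ for all $j$. As $\sum_j|n\cdot v_j|\ge1$, the vector $v=\sum_jv_j$ satisfies $n\cdot v\le-\frac12$.

Let $S$ be the set of points improved by $q$. By greediness, $q$ minimizes $\sum_{u\in S}w_u|u-q|^{2p}$, and hence
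\[
\sum_{u\in S}w_u|u-q|^{2p-2}\,(u-q)\cdot v=0.
\]
Each point of another cluster contributes at most $-\frac12\,11^{-p}(\Lambda^2/2)^{2p-1}$. The whole of $X$ contributes at most $\sqrt d\,2^p\,1101^{2p-1}$. For large $\Lambda$ this proves the claim.

Each center in the zone therefore minimizes the loss of $X$, given all earlier centers. The first one improves every point of $X$: an unimproved point would cost at least $11^{-p}899^{2p}$, more than all of $X$ costs with a center at its anchor $o_+$. So this center is a first greedy center for $X$ alone. It lies within $101$ of every point of $X$, and from then on centers outside the zone are irrelevant to $X$. Thus the centers in the zone form a greedy sequence for $X$, and Proposition~\ref{prop:gadget} applies.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there are $p_0,\theta_0,c,C>0$ with the following property. Put
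\[
\varphi_d(p)=\begin{cases}p^{(d-1)/2}\exp(-C\sqrt{\log p}),&d=2,3,\\ p,&d\ge4.\end{cases}
\]
For all $p\ge p_0$ and $0<\theta\le\theta_0$ there are a smooth positive probability density on $\Omega$ and $h>0$ such that, for independent samples $x_i$ from it and $f_i=|x_i|^2$, almost surely for all large $m$ and every compact $h$-dense $\mathcal A\subseteq\B$:
\begin{itemize}
\item every run of the greedy algorithm selects at least $c\,\varphi_d(p)\,\theta^{-d/2}$ pieces;
\item some set of at most $C\theta^{-d/2}$ slopes of $\mathcal A$ has error at most $\theta$ at every data point.
\end{itemize}
In particular $N_d(p,\theta)\ge c\,\varphi_d(p)\,\theta^{-d/2}$.
\end{theorem}
\begin{proof}
By comparing volumes, (P1) holds with $K=\lfloor\min\{\lambda^2,(\tau\lambda/20)^{d-1}\}\rfloor$. Let $J$ be the largest integer with $p\tau^2\lambda^{-2J}\ge120\lambda^2$. Then (P2) holds and $\lambda^J\ge c\sqrt p/\lambda^2$. For $d\ge4$, take for $\lambda$ a large constant integer, so that $K=\lambda^2$ and $N\ge\lambda^{2J}\ge cp$. For $d=2,3$, take $\lambda=\exp\sqrt{\log p}$, so that $J\le\sqrt{\log p}$ and $N\ge(\tau\lambda/40)^{(d-1)J}\ge\varphi_d(p)$. In both cases $K\ge2$ and $J\ge0$ for large $p$.

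After $\lfloor L^dN/2\rfloor$ greedy centers, Lemma~\ref{lem:tile} applies to at least half of the clusters. Once the weights are normalized to sum to $1$, the loss is at least $2^{-d-1}20^{-p}\ge30^{-p}$. Shrink the configuration by a factor $\kappa/L$, with $\kappa$ a constant, so that it fits in $\Omega$. For $L=\lfloor\kappa/\sqrt{60\theta}\rfloor$ the loss is then at least $(2\theta)^p$, and $L^d\ge c\theta^{-d/2}$.

Apply Lemma~\ref{lem:transfer} to the resulting measure $\nu$, taking $h\le\theta/2$. Choose a smooth positive density within Wasserstein distance $h/2$ of $\nu$. Almost surely, all large samples from it satisfy the hypotheses of that lemma, which gives the first assertion. For the second, apply Lemma~\ref{lem:net} with accuracy $\theta/2$ and round the slopes to $\mathcal A$. This costs at most $h$, because $\ell_a(x_i)$ is $1$-Lipschitz in $a$.
\end{proof}

\section{Upper bounds in the plane and on the line}
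For $d\ge3$, Theorem~\ref{thm:lower} and Proposition~\ref{prop:easy} already give \eqref{eq:main}. In lower dimensions the algorithm does better than supermodularity predicts.

\subsection{The plane}
We will show that a step which makes little progress raises the fit along a whole segment centered at a point where no other piece is higher. The following lemma limits the number of such steps.

\begin{lemma}[Packing]\label{lem:pack}
Let $d=2$ and $0<r,\delta<1$. Suppose a sequence of slopes $a_t\in\B$, points $z_t\in\Omega$ and unit vectors $n_t$ satisfies
\[
\Psi_{st}:=(a_t-a_s)\cdot(z_t-z_s)\ \ge\ \delta+r\,|(a_t-a_s)\cdot n_t|\qquad\text{for all }s<t .
\]
Then its length is at most $Cr^{-2}\delta^{-1/2}\exp\big(C\sqrt{\log(2/\delta)}\big)$.
\end{lemma}
\begin{proof}
Let $\gamma=\exp(-\sqrt{\log(2/\delta)})$. Divide $\Omega$ into $O((\gamma r)^{-2})$ cells of diameter at most $\gamma r/3$, and consider the indices with $z_t$ in one cell. We claim that a finite family of them in which all $\Psi_{st}\le M$ splits into at most $7/\sqrt\gamma$ families in which all $\Psi_{st}\le\gamma M$.

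Let $t$ be the last index of the family. Use orthonormal coordinates $a=(\alpha,\beta)$, $z=(x,y)$ with first axis $n_t$. The hypothesis gives $|\alpha_s-\alpha_t|\le M/r$ for every member $s$. Hence the differences between any two members satisfy
\[
|\Delta\alpha\,\Delta x|\le\tfrac23\gamma M,\qquad|\Delta\beta\,\Delta y|\le2M .
\]
Let $R_\beta,R_y$ be the lengths of the ranges of $\beta$ and $y$. If either vanishes, no splitting is needed. Otherwise set $D=\max|\Delta\beta\,\Delta y|/(R_\beta R_y)$. Two members that differ by $R_\beta$ in $\beta$ differ by at most $DR_y$ in $y$. Some member differs from both by at least $(\frac12-D)R_y$ in $y$, and it differs from one of them by at least $R_\beta/2$ in $\beta$. Thus $D\ge\frac12(\frac12-D)$, so $D\ge\frac16$ and $R_\beta R_y\le12M$.

The values of $\beta/R_\beta+y/R_y$ lie in an interval of length $2$. Cut it into at most $7/\sqrt\gamma$ intervals of length at most $\sqrt\gamma/3$. Within each, the inequality $uv\le(u+v)^2/4$ gives $\Delta\beta\,\Delta y\le R_\beta R_y\gamma/36\le\gamma M/3$. This proves the claim.

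Start with $M=2$ and split $j=\lfloor\sqrt{\log(2/\delta)}\rfloor+1$ times. Since $2\gamma^j<\delta$, the final families have at most one member. So each cell holds at most $7^j\gamma^{-j/2}\le7^j(2/(\gamma\delta))^{1/2}$ indices.
\end{proof}

\begin{theorem}\label{thm:plane}
For all $p\ge1$ and $0<\theta\le1$,
\[
N_2(p,\theta)\le C\,\theta^{-6}\sqrt p\,\exp\big(C\sqrt{\log p}\big).
\]
\end{theorem}
\begin{proof}
We may assume $p\ge C_0/\theta$ for a large constant $C_0$, since otherwise Proposition~\ref{prop:easy} suffices. Let $\mathcal L$ be the convex set of affine functions with slope in $\B$ that lie below the data. Each lies below a piece, so every greedy choice is optimal over $\mathcal L$.

Consider a step after the first, which adds $\ell$ to the current fit $G$. Put
\[
e_i=f_i-\ell(x_i),\qquad g_i=\ell(x_i)-G(x_i),\qquad S=\{i:g_i>0\}.
\]
Call the step \emph{long} if some $g_i\ge\theta/4$, and \emph{short} otherwise. As $\ell-G$ is $2$-Lipschitz, a long step raises $\int_\Omega G$ by at least $c\theta^3$. There are therefore $O(\theta^{-3})$ long steps. Fix a short step.

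\emph{A point where $\ell$ is highest.} By Proposition~\ref{prop:easy} the step gains at least $c\theta^{p+1}\ge(3\theta/4)^p$. Hence $\frac1m\sum_S(e_i+g_i)^p\ge(3\theta/4)^p$, and Minkowski's inequality gives $\frac1m\sum_Se_i^p\ge(\theta/2)^p$. Define
\[
Z=\frac1m\sum_{S}e_i^{p-1}\ \ge\ \tfrac12(\theta/2)^p,\qquad\mu_i=\frac{e_i^{p-1}}{mZ}\quad(i\in S),\qquad z=\sum_S\mu_ix_i .
\]
The function $\ell$ minimizes $\sum_S(f_i-\ell'(x_i))^p$ over $\ell'\in\mathcal L$, since a better $\ell'$ would be a better greedy choice. Differentiating along segments of $\mathcal L$ gives
\begin{equation}\label{eq:top}
\ell'(z)\le\ell(z)\qquad\text{for all }\ell'\in\mathcal L .
\end{equation}

\emph{A direction.} The indices with $e_i\le\theta/4$ have $\mu$-mass at most $(8/\theta)2^{-p}\le\frac12$. Apply Lemma~\ref{lem:net} with $h=\theta/8$. It gives a piece $\ell'$ and a set $U\subseteq S$ with $\mu(U)\ge c\theta$, on which $e_i>\theta/4$ and $\ell'$ has error at most $\theta/8$. The affine function $H=\ell'-\ell$ is $2$-Lipschitz, is at least $\theta/8$ at the points of $U$, and has $H(z)\le0$. Therefore
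\[
u=\sum_{i\in U}\mu_i(x_i-z)\quad\text{satisfies}\quad|u|\ge c\theta^2 .
\]

\emph{The average rise.} Let $\bar g=\sum_S\mu_ig_i$. Compare the choice of $\ell$ with that of $\ell+\frac{\theta}{8p}H\in\mathcal L$. Every error changes by at most $\theta/(4p)$. If $e_i>\theta/4$, the derivative of $s^p$ over that range lies between $\frac p3e_i^{p-1}$ and $3pe_i^{p-1}$. The contributions to $E$ change as follows.
\begin{itemize}
\item On $U$ the errors fall by at least $\theta^2/(64p)$, which saves at least $cZ\theta^3$.
\item At the other $i\in S$ with $e_i>\theta/4$ they rise by at most $g_i$, because $G$ is still present. This costs at most $3pZ\bar g$.
\item The remaining $i\in S$ cost at most $3(\theta/4)^p\le6\cdot2^{-p}Z$.
\item Outside $S$ no error rises.
\end{itemize}
Since $\ell$ is optimal, $3p\bar g\ge c\theta^3-6\cdot2^{-p}$. Thus $\bar g\ge c\theta^3/p$.

\emph{Counting.} The points $z\pm u/2$ are convex combinations of the $x_i$, $i\in S$, with coefficients
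\[
\mu_i\big(1\pm\tfrac12(\mathbf 1_U(i)-\mu(U))\big)\ge\mu_i/2 .
\]
Index these objects by the short steps, and let $a_t$ be the slope of $\ell_t$. For $s<t$, the affine function $\ell_t-\ell_s$ is at least $g_i$ at each point improved in step $t$. So it is at least $\bar g_t/2$ at both points $z_t\pm u_t/2$, that is,
\[
(\ell_t-\ell_s)(z_t)\ge\tfrac12\bar g_t+\tfrac12|(a_t-a_s)\cdot u_t| .
\]
By \eqref{eq:top}, $(\ell_t-\ell_s)(z_s)\le0$. Subtracting gives the hypothesis of Lemma~\ref{lem:pack} with $\delta=c\theta^3/p$ and $r=c\theta^2$. Since $\log(2/\delta)\le C\log p$, the theorem follows.
\end{proof}

\subsection{The line}
The remaining case of \eqref{eq:main} follows from an exchange argument. It uses only the interval structure of the problem, which is known to help greedy covering; see for instance \cite{HaCh21}.

\begin{proposition}\label{prop:line}
Let $d=1$ and $p\ge1$, with arbitrary data and any compact $\mathcal A$. If some $k\ge1$ slopes achieve $E\le\theta^p$, the greedy algorithm selects at most $2k-1$ pieces. In particular $N_1(p,\theta)\le C\theta^{-1/2}$.
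\end{proposition}
\begin{proof}
We maintain a set $O$ disjoint from $T$ with $E(T\cup O)\le\theta^p$, starting from the given $k$ slopes. A \emph{link} is a pair of consecutive elements of $O$ with no element of $T$ between them. The size of $O$ plus the number of links starts at $2k-1$ and is positive until the algorithm stops. We show that it falls at each step.

Let $a$ be the next greedy slope. If $a\in O$, delete it from $O$. If $a$ lies inside a link, that link disappears. Otherwise, the elements of $O$ not separated from $a$ by $T$ all lie on one side of $a$. Let $o$ be the nearest of them, or any element of $O$ if there are none, and delete $o$. Deletion never increases the number of links. Since $E(T\cup\{a\})\le E(T\cup\{o\})$, it remains to show that
\[
E\big(T\cup\{a\}\cup(O\setminus\{o\})\big)+E(T\cup\{o\})\le E(T\cup O)+E(T\cup\{a\}).
\]
Fix $i$. The function $\psi(b)=(f_i-\ell_b(x_i))^p$ is convex in $b$. Let $u,v,w$ be its minima over $T\cup\{a\}$, $T\cup\{o\}$ and $T\cup(O\setminus\{o\})$, with $\min\emptyset=\infty$. We need $\min(u,w)+v\le\min(v,w)+u$, which is clear if $v\le w$. If $w<v$, then $w=\psi(o')$ for some $o'\in O\setminus\{o\}$, and some $b\in T\cup\{o\}$ lies between $a$ and $o'$. As $\psi(b)\ge v>\psi(o')$, convexity gives $\psi(a)\ge v$. So $u\ge v$, and the inequality holds. The bound on $N_1$ follows from Lemma~\ref{lem:net}.
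\end{proof}

\section{Applications to sparse convex regression}
Theorem~\ref{thm:lower} limits any improvement of the approximation ratio in \cite[Proposition~3]{TTM20}. On noiseless paraboloid data with a fine slope grid, the greedy support can be $c\,\varphi_d(p)$ times the optimal one. For $d\ge4$ this is linear in $p$, even when the accuracy is fixed and the optimal support has bounded size. Three further consequences follow.

\begin{example}[Uniform approximation]
To reach maximum error $\theta/2$, the SMMAE heuristic of \cite[Section~3.1]{TTM20} runs the greedy algorithm with $\epsilon=\theta^p$ and raises the fit by half of its maximum error. The raised fit meets the tolerance only if $E(T)\le\theta^p$. So, on the data of Theorem~\ref{thm:lower}, the heuristic uses at least $c\,\varphi_d(p)\theta^{-d/2}$ pieces, even if it is stopped as soon as the tolerance is met. The optimum is at most $C\theta^{-d/2}$.
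\end{example}

\begin{example}[Greedy quantization]
Let $d\ge4$, let $r=2p$ be large and let $n\ge Cr$. Take $\theta=c(r/n)^{2/d}$ in the proof of Theorem~\ref{thm:lower}. This gives a probability measure on $\Omega$ for which every greedy $n$-point quantizer has $L^r$ error at least $c(r/n)^{1/d}$, while a grid achieves $Cn^{-1/d}$. Thus the constants in non-asymptotic bounds such as those of \cite{ELP20} must grow at least like $r^{1/d}$.
\end{example}

\begin{example}[A one-dimensional experiment]
Table~2 of \cite{TTM20} reports, for the $\ell_p$ thresholds $0.15$, $0.25$, $0.5$, $1$, $2$, supports of sizes $7,7,5,4,3$ at $p=5$ and $18,16,13,10,7$ at $p=150$. Since $\|\cdot\|_{150}\le\|\cdot\|_5$, the former supports are feasible at $p=150$. Proposition~\ref{prop:line} then bounds the greedy supports by $13,13,9,7,5$. So the two columns cannot both come from the algorithm in exact arithmetic. Rounding in sums of $150$-th powers is a possible cause, which we have not tested.
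\end{example}

\section{Conclusions and Future Work}
For noiseless Lipschitz convex data, unrestricted slopes in $\B$ and a fixed small accuracy, the worst-case number of greedy pieces grows with $p$ with exponent $0$ on the line, $\frac12$ in the plane and $1$ in higher dimensions. For $d\ge4$ the bounds match up to constants in both $p$ and $\theta$. For $d=2,3$ a factor $\exp(O(\sqrt{\log p}))$ separates them, and in the plane they also differ in the power of $\theta$. Our sampling densities are far from uniform, and we have not bounded the sample size they require. It remains open how much of the loss survives under uniform sampling.

\end{document}
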